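# ON THE BEST EXPONENT IN THE VAPNIK–CHERVONENKIS INEQUALITY AND THE LEAST UNIFORM DEVIATION FOR A GIVEN ENTROPY

Claude

*Autonomous unpublished manuscript*

## Introduction

The relative frequency of a single event in $l$ independent trials misses its probability by more than $\varepsilon$ with probability at most $2e^{-2\varepsilon^2l}$. For a class of events, Vapnik and Chervonenkis [1] tied the largest such deviation to the number of subsamples that the class induces. Few subsamples make the deviation small, and many subsamples force it to be large. This paper examines how far each of these two estimates can be improved.

Let $S$ be a nonempty class of events in a probability space $X$, and let $x_1,x_2,\ldots$ be independent trials. Write $P_A$ for the probability of $A$, $n_A$ for the number of terms of $x_1,\ldots,x_l$ in $A$, and
$$\pi^{(l)}=\sup_{A\in S}|n_A/l-P_A|.$$
The *index* $\Delta^S(x_1,\ldots,x_n)$ is the number of different vectors $(1_A(x_1),\ldots,1_A(x_n))$, $A\in S$. Its maximum is the *growth function* $m^S(n)$. Its expectation is the *mean index* $N^S(n)$, and $H^S(n)=\mathbf E\log_2\Delta^S$ is the *entropy*.

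The first estimate of [1] has the form
$$\mathbf P(\pi^{(l)}>\varepsilon)\le C\,m^S(2l)\,e^{-\kappa\varepsilon^2l},\tag{1}$$
with $\kappa=1/8$. Let $\kappa_m$ be the supremum of those $\kappa$ for which (1) holds, with $C$ depending only on $\kappa$, for all countable classes, all distributions, all $l$ and all $0<\varepsilon<1$. Define $\kappa_N$ likewise, with $N^S(2l)$ in place of $m^S(2l)$.

The best published exponent known to us is $\kappa=1$ [2], [3]. The exponent 2 is reached or approached in [4], [5] by counting subsamples of a much longer sample, and in [6] with a different leading factor. The recent paper [7] concerns the leading factor for moderate deviations.

In Section 1 we prove that
$$\kappa_N=\kappa_0:=\min_{z>3}\frac{\ln^2z}{4\ln\dfrac{(z-1)^2}{4(z-2)}}\approx1.3816,\qquad \kappa_0\le\kappa_m<\ln4\approx1.3863 .$$
We also find the exact exponent for the mean index at every fixed $\varepsilon$. The number $\ln 4$ is the obstruction given by a class inducing all subsamples, and a random construction shows that this class is not the worst one. The decisive examples have $\varepsilon$ close to 1. We do not determine $\kappa_m$ within the interval shown.

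The second estimate of [1] is the quantitative content of the necessity proof. If $H^S(n)/n\to c>0$, $0<q<1/4$ and $q\log_2(2e/q)<c$, then $\mathbf P(\pi^{(l)}>\varepsilon)\to1$ for $\varepsilon<q/7$. In Section 2 we find the asymptotically least value of $\mathbf E\pi^{(l)}$ for a given $H^S(n)/n$, at every fixed ratio $n/l$, when the class may depend on $l$. For a fixed class with entropy at least $n^{1-\alpha}$, $0<\alpha<1/2$, we find the fastest possible convergence, with exact constants. The closest earlier work for this part is [8].

Classes in Section 1 are countable. In Section 2 we assume only that $\pi^{(l)}$ is measurable, and that so is the set of vectors induced by the events whose probabilities lie in a given interval. This holds for countable classes and for all our examples.

We use two standard facts [9]. An indicator $\xi$ satisfies $\mathbf Ee^{\lambda(\xi-\mathbf E\xi)}\le e^{\lambda^2/8}$, which gives Hoeffding's inequality. A function of $l$ independent variables that changes by at most 1 when one variable is changed has variance at most $l$.

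## 1. Limits of the Exponential Estimate

**1. Auxiliary functions.** Put
$$K(v,q)=v\ln\frac vq+(1-v)\ln\frac{1-v}{1-q},\qquad M(z,p)=\max_{p\le q\le1}\frac{1+(z-1)q}{(1+q-p)^2},$$
and, for $0<\varepsilon<1$,
$$I(\varepsilon)=\inf\{K(p+\varepsilon,q)+2\ln(1+q-p):\ 0\le p\le q\le p+\varepsilon\le1\}.\tag{2}$$
Throughout this section $z=e^\lambda\ge1$. The function $I$ comes from the following example.

**Example 1.** Let $X=[0,1]$ with the uniform distribution. Take $p,q$ as in (2), with $q>0$ and $p+\varepsilon<1$. Let $S$ consist of the sets $[0,p)\cup(B\cap[p,q))$, where $B$ is a finite union of intervals with rational endpoints.

Almost surely the index is $2^j$, where $j$ is the number of sample points in $[p,q)$. Hence $N^S(2l)=(1+q-p)^{2l}$. These points can be covered by a set $B$ of arbitrarily small length, so $\pi^{(l)}\ge n_{[0,q)}/l-p$. Stirling's formula now gives
$$\mathbf P(\pi^{(l)}>\varepsilon)\ge N^S(2l)\exp\{-l[K(p+\varepsilon,q)+2\ln(1+q-p)]-o(l)\}.\tag{3}$$

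We need a dual form of (2). The derivative in $q$ of the fraction defining $M$ has the sign of
$$(z-1)(1-p-q)-2,\tag{4}$$
which is nonincreasing in $q$. Therefore the continuous function
$$\lambda v-\ln(1+(e^\lambda-1)q)+2\ln(1+q-p)$$
is quasiconvex in $q$ on the compact interval $[p,1]$. It is also concave in $\lambda\ge0$. Under these conditions Sion's theorem [10] permits the interchange of $\sup_\lambda$ and $\min_q$. The supremum of the first two terms is $K(v,q)$ for $q\le v$ and zero otherwise. Thus, for $p<v\le1$,
$$\sup_{\lambda\ge0}\,[\lambda v-\ln M(e^\lambda,p)]=\min_{p\le q\le v}[K(v,q)+2\ln(1+q-p)].\tag{5}$$

Define
$$L_0(z)=\max_{0\le p\le1}\ln[z^{-p}(1+(z-1)p)],\qquad L(z)=\ln\frac{(z-1)^2}{4(z-2)}\quad(z>3),$$
and $L(z)=0$ for $z\le3$. We have $L_0(z)\le\lambda^2/8$, and for $z>3$
$$0<L(z)=\lambda-\ln4+\ln\Big(1+\frac1{z(z-2)}\Big).\tag{6}$$

**Lemma 1.** *For every $z>1$,*
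$$I(\varepsilon)\ge\lambda\varepsilon-\max\{L_0(z),L(z)\}.$$

PROOF. By (5), it is enough to bound $\ln[z^{-p}M(z,p)]$ by the maximum on the right. Let $p_0=\frac12-\frac1{z-1}$. If $p\ge p_0$, then (4) shows that $M$ is attained at $q=p$, and we get the bound $L_0(z)$.

If $0\le p<p_0$, then $z>3$ and $M$ is attained at $q=1-p-2/(z-1)$. This gives
$$M(z,p)=\frac{(z-1)^2}{4[(z-1)(1-p)-1]}.$$
Hence $\ln[z^{-p}M(z,p)]$ is convex on $[0,p_0]$. It equals $L(z)$ at the left endpoint and is at most $L_0(z)$ at the right one. ∎

**2. Exchanging one trial for two.** Instead of comparing two half-samples, we remove the trials one at a time, in the manner of Lindeberg's replacement method. Each is exchanged for two points at which subsamples are counted.

**Lemma 2.** *If $P_A\le p$ for all $A\in S$, then*
$$\mathbf E\max_{A\in S}z^{n_A}\le2^{\sqrt{2l}}\,N^S(2l)\,M(z,p)^l .$$

PROOF. Take two independent samples, of sizes $a$ and $b$. The first assigns to $A$ the weight $u(A)=z^{n_A}$. The second divides $S$ into cells, each consisting of the events that induce one vector. Let $F(a,b)$ be the expected sum, over all cells, of the largest weight in the cell. We must estimate $F(l,0)$ in terms of $F(0,2l)=N^S(2l)$.

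Fix both samples and a cell, and let $A_0$ have the largest weight $u_0$ in that cell. Let $g(x)$ be the largest weight of an event of the cell that differs from $A_0$ at $x$, or zero if there is none. Then $0\le g(x)\le u_0$.

Appending $x$ to the second sample changes the contribution $u_0$ to exactly $u_0+g(x)$. Appending it to the first changes the contribution to $zu_0$ if $x\in A_0$, and to $\max\{u_0,zg(x)\}$ otherwise. In both of the latter cases the result is at most
$$u_0+(z-1)\min\{u_0,\ u_01_{A_0}(x)+g(x)\}.$$
Sum over cells and take expectations. For some $f=f(a,b)\in[0,1]$ we obtain
$$\frac{F(a,b+1)}{F(a,b)}=1+f,\qquad\frac{F(a+1,b)}{F(a,b)}\le1+(z-1)\min\{1,p+f\}\le M(1+f)^2,$$
where $M=M(z,p)$. Thus the increments of $G=\ln F$ in $b$ lie in $[0,\ln2]$, and
$$G(a+1,b)\le\ln M+2G(a,b+1)-G(a,b).\tag{7}$$

The average $\bar G(a,b)=w^{-1}\sum_{j=0}^{w-1}G(a,b+j)$ also satisfies (7). Its second difference in $b$ is $w^{-1}$ times a difference of two increments of $G$, and so is at least $-w^{-1}\ln2$. Consequently
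$$\bar G(a+1,b)\le\ln M+\bar G(a,b+2)+w^{-1}\ln2 .$$
Applying this $l$ times, we find
$$G(l,0)\le\bar G(l,0)\le l\ln M+G(0,2l)+\Big(\frac lw+\frac{w-1}2\Big)\ln2 .$$
It remains to take $w=\lceil\sqrt{2l}\,\rceil$. ∎

The factor $2^{\sqrt{2l}}$ is too costly when $\varepsilon$ is very small. In that range a simpler exchange is enough.

**Lemma 3.** *If $\varepsilon\le1/6$, then $\mathbf P(\pi^{(l)}>\varepsilon)\le2N^S(l)e^{-2\varepsilon^2l}$.*

PROOF. Put $\lambda=4\varepsilon<\ln2$ and $\varphi_A(x)=e^{\lambda(1_A(x)-P_A)}$. Let the intersection and the union of a nonempty subclass $S'$ have probabilities $p$ and $q$. Comparing each event with the union, we get
$$\mathbf E\sup_{A\in S'}\varphi_A(x)\le e^{\lambda(q-p)}e^{\lambda^2/8}\le(1+q-p)e^{\lambda^2/8}=e^{\lambda^2/8}\,\mathbf E\Delta^{S'}(x).$$
For bounded positive weights $u$, apply this to $\{A\in S':u(A)>t\}$ and integrate over $t>0$. With all suprema taken within $S'$, and empty suprema equal to zero, this yields
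$$\mathbf E\sup_Au(A)\varphi_A(x)\le e^{\lambda^2/8}\,\mathbf E\Big[\sup_{A\ni x}u(A)+\sup_{A\not\ni x}u(A)\Big].$$
Define $F(a,b)$ as before, but with the weights $e^{\lambda(n_A-aP_A)}$. Then $F(a+1,b)\le e^{\lambda^2/8}F(a,b+1)$, so $F(l,0)\le e^{\lambda^2l/8}N^S(l)$. Apply Markov's inequality to $S$ and to the class of complements, which has the same index. ∎

**3. The exact exponent for the mean index**

**Theorem 1.** *For every countable class, every distribution, every $l$ and every $0<\varepsilon<1$,*
$$\mathbf P(\pi^{(l)}>\varepsilon)\le2l\,2^{\sqrt{2l}}\,N^S(2l)\,e^{-lI(\varepsilon)}.$$
*At no $\varepsilon$ can $I(\varepsilon)$ be replaced by a larger number, even if an additional factor $e^{o(l)}$ is allowed.*

PROOF. If $n_A/l-P_A>\varepsilon$ and $n_A=j$, then $P_A\le j/l-\varepsilon$. For each integer $j$ with $l\varepsilon<j\le l$, apply Lemma 2 to the subclass of events with $P_A\le p=j/l-\varepsilon$, if it is nonempty. By Markov's inequality and (5), some event of this subclass has $n_A\ge j$ with probability at most $2^{\sqrt{2l}}N^S(2l)e^{-lI(\varepsilon)}$. Sum over $j$, and treat the complements in the same way.

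The restrictions $q>0$ and $p+\varepsilon<1$ do not change the infimum (2). The last assertion therefore follows from (3). ∎

**Theorem 2.** *We have $\kappa_N=\kappa_0$, and $1.38\le\kappa_0<1.3817$.*

PROOF. 1°. The quotient $\lambda^2/(4L(z))$ tends to infinity at both ends of $(3,\infty)$, so its minimum is attained. Its value at $z=15.4$ is less than $1.3817$.

By (6), the bound $\kappa_0\ge1.38$ follows once we show that
$$\frac1{z(z-2)}\le0.0062+\frac{(\ln z-2.76)^2}{5.52}\qquad(z\ge3).$$
For $z\ge14$ the left side is below $0.006$. On $[3,14]$ both sides decrease, and the following comparisons suffice.

| Interval | $[3,4]$ | $[4,6]$ | $[6,9]$ | $[9,12]$ | $[12,14]$ |
|---|---|---|---|---|---|
| Left side at most | 0.334 | 0.125 | 0.042 | 0.016 | 0.0084 |
| Right side at least | 0.34 | 0.17 | 0.06 | 0.019 | 0.0088 |

2°. Both $L_0$ and $L$ are at most $\lambda^2/(4\kappa_0)$. Lemma 1 with $\lambda=2\kappa_0\varepsilon$ gives $I(\varepsilon)\ge\kappa_0\varepsilon^2$. If $\kappa<\kappa_0$, the quantity $2l\,2^{\sqrt{2l}}e^{-(\kappa_0-\kappa)l/36}$ is bounded in $l$. So Theorem 1 gives (1), with the mean index, for $\varepsilon>1/6$. Lemma 3 gives it for $\varepsilon\le1/6$. Hence $\kappa_N\ge\kappa_0$.

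3°. Let $z$ attain the minimum, and put
$$p=0,\qquad q=\frac{z-3}{z-1},\qquad\varepsilon=\frac{qz}{1+(z-1)q}.$$
Then $q<\varepsilon<1$ and
$$K(\varepsilon,q)+2\ln(1+q)=\lambda\varepsilon-L(z)=\lambda\varepsilon-\frac{\lambda^2}{4\kappa_0}\le\kappa_0\varepsilon^2 .$$
By (3), $\kappa_N\le\kappa_0$. ∎

**4. An example for the growth function.** Since $N^S\le m^S$, we have $\kappa_m\ge\kappa_0$. The finite unions of rational intervals in $[0,1]$ have $\pi^{(l)}=1$ and $m^S(2l)=4^l$, so $\kappa_m\le\ln4$.

Example 1 cannot improve this, because a sample lying in $[p,q)$ has the largest possible index. We need a class whose index is reduced on *every* sample. Put
$$I_m(\varepsilon)=\liminf_{l\to\infty}\ \frac1l\inf\ln\frac{m^S(2l)}{\mathbf P(\pi^{(l)}>\varepsilon)},$$
where the infimum is over countable classes and distributions.

**Theorem 3.** *As $\delta\to0$,*
$$I_m(1-\delta)=\ln4-\frac\delta2\ln\frac1\delta+O\Big(\delta\ln\ln\frac1\delta\Big).$$
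*The upper estimate is realized by uniform distributions on finite sets.*

**Corollary.** *We have $\kappa_0\le\kappa_m<\ln4$.*

Indeed, $\kappa_m(1-\delta)^2\le I_m(1-\delta)$, and the right side is less than $(1-\delta)^2\ln4$ for small $\delta$.

PROOF OF THE THEOREM. 1°. Theorem 1 gives $I_m\ge I$. Take $z=\delta^{-1/2}$. For small $\delta$,
$$e^{L_0(z)}\le1+z/(e\lambda)\le z/4\le e^{L(z)}.$$
Lemma 1 and (6) then give $I(1-\delta)\ge\ln4-\frac\delta2\ln\frac1\delta-O(\delta)$.

2°. For the opposite estimate, fix a sufficiently small $\delta$, let $l$ be large, and put
$$r=\lceil11\ln(1/\delta)\rceil,\qquad\mu=\sqrt\delta/r,\qquad s=\lceil\delta^{-2}\rceil .$$
These numbers satisfy
$$\delta<\mu<1/8,\qquad s(3/4)^r\le\delta,\qquad s\delta\ge2\ln(es/2)+1.\tag{8}$$

Let $X$ consist of $sl$ equally probable points. Give each $r$-element subset an independent Poisson number of marks, with mean $\tau=\mu l/\binom lr$. Let $S$ consist of all sets of at most $l$ points that contain no marked set. This class is closed under taking subsets. Hence $m^S(2l)=\max_{|Z|=2l}D(Z)$, where $D(Z)$ counts the members of $S$ contained in $Z$.

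3°. Fix $Z$, and let $B_1,\ldots,B_s$ be independent uniformly distributed subsets of $Z$. Let $t_i$ count the $r$-element subsets of $B_i$ that lie in no earlier $B_j$. Averaging over the marks, we have
$$4^{-ls}\,\mathbf ED(Z)^s=\mathbf E\prod_{i=1}^s1\{|B_i|\le l\}\,e^{-\tau t_i}.\tag{9}$$

Condition on $B_1,\ldots,B_{i-1}$, all of size at most $l$. By Hoeffding's inequality, outside an event of probability at most $se^{-l/8}$ we have $|B_i\cap B_j|\le3l/4$ for all $j<i$. For integers $0\le b\le l$,
$$1-\frac{r(l-b)}l\le\binom br\Big/\binom lr\le\Big(\frac bl\Big)^r .$$
So, outside that event and when $|B_i|\le l$,
$$\tau t_i\ge\tau\binom{|B_i|}r-\tau\sum_{j<i}\binom{|B_i\cap B_j|}r\ge\mu l-\sqrt\delta\,(l-|B_i|)-\delta l .$$
Also $\mathbf Ee^{\sqrt\delta(l-|B_i|)}\le e^{\delta l/4}$. The conditional expectation of the $i$th factor in (9) is therefore at most
$$se^{-l/8}+e^{-(\mu-5\delta/4)l}\le e^{-(\mu-2\delta)l}.$$

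It follows that $\mathbf ED(Z)^s\le(4^le^{-(\mu-2\delta)l})^s$. By Markov's inequality, $D(Z)$ exceeds $4^le^{-(\mu-3\delta)l}$ with probability at most $e^{-s\delta l}$. There are at most $(es/2)^{2l}$ sets $Z$. By (8), with probability at least $1-e^{-l}$ the marks are such that
$$m^S(2l)\le4^le^{-(\mu-3\delta)l}.\tag{10}$$

4°. A sample of size $l$ has distinct terms with probability at least $(1-1/s)^l\ge e^{-\delta l}$. Given such a sample, the total number of marks on its subsets is Poisson with mean $\mu l$.

Suppose this number equals $j=\lfloor(\delta-2\delta^2)l\rfloor$. Deleting one point from each marked subset leaves a set $A\in S$ with $n_A\ge l-j$ and $P_A\le\delta^2$. Then $\pi^{(l)}>1-\delta$. The probability of this, over the marks and the sample together, is at least
$$e^{-\delta l}e^{-\mu l}\frac{(\mu l)^j}{j!}\ge e^{-(\mu+\delta)l}\Big(\frac\mu\delta\Big)^j=:\Pi .$$
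Since $\Pi\ge2e^{-l}$, some choice of marks satisfies both (10) and $\mathbf P(\pi^{(l)}>1-\delta)\ge\Pi/2$. Therefore
$$I_m(1-\delta)\le\ln4+4\delta-(\delta-2\delta^2)\Big(\frac12\ln\frac1\delta-\ln r\Big),$$
which is the required estimate. ∎

## 2. The Least Deviation for a Given Entropy

**5. A family of examples.** Let $h(q)=-q\log_2q-(1-q)\log_2(1-q)$ for $0\le q\le1/2$, and let $h(q)=1$ for $q>1/2$. This function is concave and nondecreasing, and direct integration gives
$$h(q)=\frac1{\ln2}\int_0^{1/2}\frac{\min(\theta,q)}{\theta(1-\theta)}\,d\theta.\tag{11}$$
Put $W(l)=l\,\mathbf E\pi^{(l)}$ and $W(0)=0$. Jensen's inequality shows that $W$ is nondecreasing. Averaging over the deletion of one trial shows that $W(l)/l$ is nonincreasing.

**Example 2.** In $[0,1]$, with the uniform distribution, take finitely or countably many pairs of intervals $X_i^+,X_i^-$, all disjoint. Both intervals of the $i$th pair have length $g_i$. Let $d_i\ge0$ be integers and let $A_0=\bigcup_iX_i^-$. The class consists of the sets $A_0\triangle B$, where $B$ is a finite subset of the union of the intervals with at most $d_i$ points in each of $X_i^+$ and $X_i^-$.

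All these events have the same probability. If $n_i^\pm$ is the number of sample points in $X_i^\pm$, then almost surely
$$l\pi^{(l)}\le|n_{A_0}-lP_{A_0}|+\max_\pm\sum_i\min(n_i^\pm,d_i).$$
Each of the two sums has variance at most $l$. Hence
$$W(l)\le\sum_i\min(lg_i,d_i)+3\sqrt l.\tag{12}$$

The index is almost surely $\prod_{i,\pm}\Phi(d_i,n_i^\pm)$, where $\Phi(d,j)=\sum_{t\le d}\binom jt$. The usual estimate of binomial coefficients gives $\log_2\Phi(d,j)\ge jh(d/j)-\log_2(j+1)$. The function $\psi(j)=jh(d/j)$ is concave and nondecreasing, with $\psi(0)=0$. Thus $\psi(j)\ge\psi(ng)\min(1,j/(ng))$. Taking expectations, we see that the $i$th pair contributes to $H^S(n)$ a nonnegative amount which is at least
$$2\big(1-(ng_i)^{-1/2}\big)\,ng_i\,h\Big(\frac{d_i}{ng_i}\Big)-2\log_2(n+1).\tag{13}$$

**6. The comparison lemma.** We now show that every class can be compared with one of these examples. The variable $Q$ below plays the part of $d_i/(ng_i)$.

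Barvinok and Samorodnitsky [8] bound the size of a subset of the cube by the expected maximum of a linear form with independent symmetric coefficients. They find products of two Hamming spheres to be asymptotically extremal, and the kernel in (11) corresponds to their logistic weights. Our proof uses a sequential coupling of the kind employed by Marton [11].

**Lemma 4.** *For every $n$ there is a random variable $Q$ with values in $[0,1/2]$ such that*
$$H^S(n)\le n\,\mathbf Eh(Q)+\log_2n\tag{14}$$
*and, for $0<\theta\le1/2$ and $\xi$ binomial with parameters $n,\theta$,*
$$n\,\mathbf E\min(\theta,Q)\le2\,\mathbf EW(\xi)+\theta.\tag{15}$$
*Consequently, for every $l\ge1$,*
$$\mathbf E\min(1,nQ/l)\le2(1+l^{-1/2})\,\mathbf E\pi^{(l)}+1/n.\tag{16}$$

PROOF. Fix $x_1,\ldots,x_n$ and divide $[0,1]$ into $n$ equal intervals. Choose the first interval for which the events with probabilities in it induce the largest number of vectors. The set $\mathcal Y$ of these vectors has at least $\Delta^S/n$ elements.

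Under the uniform distribution on $\mathcal Y$, let $p_i(y)$ be the conditional probability that coordinate $i$ equals 1, given the preceding coordinates $y_1,\ldots,y_{i-1}$. Take independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$, independent of the sample, and define successively
$$Y_i=1\{U_i\le p_i(Y)\},\qquad Y_i'=1\{U_i>1-p_i(Y')\}.$$
Both $Y$ and $Y'$ are uniform on $\mathcal Y$. Put $Q_i=\min(p_i(Y),1-p_i(Y))$. The chain rule for entropy gives $\log_2|\mathcal Y|=\sum_i\mathbf Eh(Q_i)$.

Let $T=\{i:U_i\le\theta\}$. Since $p_i(Y)$ and $p_i(Y')$ have the same law and are independent of $U_i$,
$$\mathbf E\sum_{i\in T}(Y_i-Y_i')=\sum_i\mathbf E\big[\min(\theta,p_i(Y))-(\theta+p_i(Y)-1)_+\big]=\sum_i\mathbf E\min(\theta,Q_i).$$
On the other hand, $Y$ and $Y'$ are induced by events whose probabilities differ by at most $1/n$. Hence
$$\sum_{i\in T}(Y_i-Y_i')\le2|T|\pi_T+|T|/n,$$
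where $\pi_T$ is the uniform deviation on the trials indexed by $T$.

Now average over the sample, which is independent of $T$. Let $Q=Q_i$, with $i$ chosen uniformly and independently. This gives (14) and (15).

To obtain (16), take $\theta=\min(l/n,1/2)$, so that $\min(\theta,Q)=\min(l/n,Q)$. The monotonicity properties of $W$ give
$$\mathbf EW(\xi)\le W(l)\big(1+\mathbf E(\xi-l)_+/l\big)\le W(l)(1+l^{-1/2}).$$
Divide (15) by $l$. ∎

**7. The exact bound for two sample sizes.** For $k>0$ and $0\le\varepsilon<1/2$, put
$$h_k(\varepsilon)=\max_{0\le t\le2\varepsilon}\Big[t+(1-t)\,h\Big(\frac{2\varepsilon-t}{k(1-t)}\Big)\Big],$$
and put $h_k(\varepsilon)=1$ for $\varepsilon\ge1/2$. If $k\le2$, then $h(1/k)=1$, and concavity gives $h_k(\varepsilon)=h(2\varepsilon/k)$.

**Theorem 4.** *For every class and distribution, and all $l$ and $n$,*
$$\frac{H^S(n)}n\le h_{n/l}\Big((1+l^{-1/2})\,\mathbf E\pi^{(l)}+\frac1{2n}\Big)+\frac{\log_2n}n .$$
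*Conversely, for fixed $k>0$ and $0<\varepsilon<1/2$, there are classes $S_l$ such that, as $l\to\infty$ with $n=\lfloor kl\rfloor$,*
$$\mathbf E\pi^{(l)}\le\varepsilon+o(1),\qquad H^{S_l}(n)/n\ge h_k(\varepsilon)-o(1).$$

PROOF. Suppose that $\mathbf E\min(1,kQ)\le2\varepsilon<1$, and let $t=\mathbf P(kQ\ge1)$. Then $t\le2\varepsilon$, and the conditional mean of $Q$ given $kQ<1$ is at most $(2\varepsilon-t)/(k(1-t))$. Jensen's inequality gives $\mathbf Eh(Q)\le h_k(\varepsilon)$. With (14) and (16), this proves the first assertion.

For the second, let $t$ attain the maximum defining $h_k(\varepsilon)$. In Example 2 take
$$g_1=t/2,\quad d_1=n,\qquad g_2=(1-t)/2,\quad d_2=\lfloor(\varepsilon-t/2)l\rfloor,$$
omitting the first pair if $t=0$. Apply (12) and (13). ∎

Since $h_2=h$ and $\pi^{(l)}$ has variance at most $1/l$, we obtain the sharp replacement for the threshold $q/7$.

**Corollary.** *Let the class and the distribution vary with $l$, and let $H^{S_l}(2l)/(2l)\to h(q)$, where $0<q<1/2$. Then $\mathbf P(\pi^{(l)}>\varepsilon)\to1$ for every $\varepsilon<q$. For suitable classes of this kind, the probability tends to zero for every $\varepsilon>q$.*

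For $k\le2$, the inequality of Theorem 4 can also be deduced, up to its error terms, from [8] and symmetrization. For larger $k$ it describes how the logarithm in the condition of [1] disappears.

Indeed, $h(q)\le kq+\log_2(1+2^{-k})$ and $h\le1$, so $h(q)\le\min(1,kq)+2^{1-k}$. Lemma 4 then gives
$$\frac{H^S(n)}n\le2(1+l^{-1/2})\,\mathbf E\pi^{(l)}+2^{1-n/l}+\frac{\log_2(2n)}n.\tag{17}$$
In particular, a fixed class with $H^S(n)/n\to c$ has $\lim\mathbf E\pi^{(l)}\ge c/2$. We do not claim this limiting case as new; compare the theorem on nonfalsifiability in [3].

**8. The fastest convergence for a fixed class.** When $c=0$, the entropy still restricts the speed of convergence. At the scale $\sqrt n$, a qualitative result of this kind is due to Talagrand [12]. For more rapidly growing entropy there are two different exact answers. One applies to a rate required at all sample sizes, and the other to a rate required only along a subsequence. Put
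$$C_\alpha=\frac2{\ln2}\int_0^{1/2}\frac{\theta^{-\alpha}}{1-\theta}\,d\theta .$$

**Theorem 5.** *Let $0<\alpha<1/2$. If a fixed class and distribution satisfy $H^S(n)\ge(1-o(1))n^{1-\alpha}$, then*
$$\limsup_{l\to\infty}\ l^\alpha\,\mathbf E\pi^{(l)}\ge\frac1{C_\alpha},\qquad\liminf_{l\to\infty}\ (\alpha l\log_2l)^\alpha\,\mathbf E\pi^{(l)}\ge\frac12 .$$
*Each inequality is an equality for some class and distribution satisfying the hypothesis.*

PROOF OF THE INEQUALITIES. Suppose the upper limit is less than $a$. Then, for some constant $C$ and all $l\ge0$, we have $W(l)\le al^{1-\alpha}+C\min(l,1)$. The right side is concave, so in (15)
$$\mathbf EW(\xi)\le a(n\theta)^{1-\alpha}+C\min(n\theta,1).$$
By (11) and (14), $H^S(n)\le aC_\alpha n^{1-\alpha}+O(\ln n)$. Hence $a\ge1/C_\alpha$.

For the second inequality, take $n=\lceil\beta l\log_2l\rceil$ in (17), with $\beta>\alpha$. The last two terms are $o(n^{-\alpha})$, so $2\,\mathbf E\pi^{(l)}\ge(1-o(1))n^{-\alpha}$. Let $\beta$ decrease to $\alpha$.

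PROOF OF ATTAINABILITY. 1°. Put $\gamma=(1+\alpha)/(1-\alpha)$, and define $b$ by $b^{1-\alpha}=2\alpha/C_\alpha$. In Example 2 take $d_i=i$ and $g_i=bi^{-\gamma}$ for $i\ge i_0$, where $i_0$ is large enough for the intervals to fit in $[0,1]$.

Let $R=(bn)^{(1-\alpha)/2}$. For $i=xR$ we have $d_i=Rx$ and $ng_i=Rx^{-\gamma}$. Moreover,
$$\int_0^\infty\min(\theta x^{-\gamma},x)\,dx=\frac{\theta^{1-\alpha}}{2\alpha}.\tag{18}$$
Since $\sqrt n=o(R^2)$, comparison of (12) with this integral gives
$$W(n)\le(1+o(1))\frac{R^2}{2\alpha}=(1+o(1))\frac{n^{1-\alpha}}{C_\alpha}.$$
Next sum (13) over $R/J\le i\le JR$, and let first $n$ and then $J$ tend to infinity. By (11) and (18),
$$\liminf_{n\to\infty}\frac{H^S(n)}{R^2}\ge2\int_0^\infty x^{-\gamma}h(x^{1+\gamma})\,dx=\frac{C_\alpha}{2\alpha}.$$
Thus the hypothesis holds and the first bound is attained.

2°. Choose increasing integers $l_j$ with $\ln l_j/\ln l_{j+1}\to0$, and put
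$$n_j=\lceil\alpha l_j\log_2l_j\rceil,\qquad g_j=\tfrac12n_j^{-\alpha},\qquad d_j=\lceil l_{j+1}g_{j+1}\rceil .$$
Let the $l_j$ grow so fast that $\sum_j2g_j\le1$ and the $d_j$ increase. Take disjoint intervals $X_j^\pm$ of length $g_j$. Let $S_j$ be the class of Example 2 built from the $j$th pair alone, and let $S=\bigcup_jS_j$.

Denote by $\zeta$ the largest deviation of frequency from probability over all the intervals $X_i^\pm$. Summing variances gives $\mathbf E\zeta^2\le1/l$. Almost surely, an event of $S_i$ deviates by at most $\zeta+\min(g_i+\zeta,d_i/l)$. At $l=l_j$, use the first term of the minimum for $i\ge j$ and the second for $i<j$. We obtain
$$\mathbf E\pi^{(l_j)}\le g_j+3l_j^{-1/2}=\big(\tfrac12+o(1)\big)(\alpha l_j\log_2l_j)^{-\alpha}.$$

It remains to check the entropy. Let $n_j\le n\le n_{j+1}$, with $j$ large. By (13) applied to $S_j$, it suffices to show that
$$V:=2ng_j\,h\Big(\frac{d_j}{ng_j}\Big)\ge(1-o(1))\,n^{1-\alpha}.$$
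Write $l=l_{j+1}$, so that $2d_j\sim l^{1-\alpha}(\alpha\log_2l)^{-\alpha}$.

If $n\le l/\log_2l$, use $h(q)\ge\min(1,2q)$. Since $n\ge n_j$ and $\alpha<1/2$,
$$V\ge\min(2ng_j,4d_j)\ge n^{1-\alpha}.$$
If $n>l/\log_2l$, then $\log_2(ng_j/d_j)\sim\alpha\log_2l$ uniformly in $n$. Using $h(q)\ge q\log_2(1/q)$, we get
$$V\ge(1-o(1))\,2d_j\,\alpha\log_2l=(1-o(1))\,n_{j+1}^{1-\alpha}\ge(1-o(1))\,n^{1-\alpha}.$$
So the hypothesis holds and the second bound is attained. ∎
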